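# Efficient Network Structures with Nearly Separable Connection Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

When connection costs are separable, a connected efficient network in the connection model has diameter at most two. We determine how far this result extends when each agent's costs may vary by $\varepsilon$ across partners. Costs are nonnegative and may differ arbitrarily across agents. Benefits are any fixed, positive, strictly decreasing function of distance. We show that the least $\varepsilon$ at which a connected efficient network on $n$ agents can have diameter at least $D$ is of order $n^{-1/2}$ for $D=3$, of order $1$ for $D=4$ and $D=5$, of order $n^{1/3}$ for $D=6$, and of order $n$ for every fixed $D\ge7$. The examples that attain the two fractional exponents come from finite affine geometry.

## 1 Introduction

In the connection model of Jackson and Wolinsky (1996), agents pay for their own links and receive benefits that decay with distance. A basic question is which networks maximize total utility. With identical agents, the answer is a complete graph, a star or an empty graph.

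Our starting point is the work of Heydari, Mosleh and Dalili (2015) on *separable* costs, where each agent has its own cost per link, regardless of the partner. They show that a connected efficient network is then a generalized star, and so has diameter at most two. Olaizola and Valenciano (2021, 2022) obtain related hierarchical structures when nodes have heterogeneous values. Partner-dependent costs have mainly been studied for particular geographies; see Johnson and Gilles (2000), Carayol and Roux (2009), and Jackson and Rogers (2005), who bound the diameter in an islands model. We know of no earlier result that determines the possible diameters in terms of the departure from separability.

Here, we measure that departure by the *spread* $\varepsilon$, the largest difference between two connection costs of the same agent. For nonnegative costs and fixed, positive, strictly decreasing benefits, we find the largest possible diameter of a connected efficient network on $n$ agents. The constants in the table depend only on the benefit function, and $n$ is large.

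| Spread allowed | Largest possible diameter |
|---|---|
| $\varepsilon\le c\,n^{-1/2}$ | 2 |
| $Cn^{-1/2}\le\varepsilon\le c$ | 3 |
| $C\le\varepsilon\le c\,n^{1/3}$ | 5 |
| $Cn^{1/3}\le\varepsilon\le c\,n$ | 6 |
| $\varepsilon/n\to\infty$ | unbounded |

Thus the diameter-two theorem tolerates a spread of order $n^{-1/2}$ and no more, while a bound of six survives every sublinear spread. Our first lemma is a quantitative form of the rewiring argument of Heydari et al. (2015). Affine planes were used earlier, to build equilibria of a different network game, by Albers et al. (2006).

## 2 Model

Let $V$ be a set of $n$ agents. Fix $b(1)>b(2)>\dots>0$, independently of $n$, and put $b(\infty)=0$. Agent $i$ pays $c_{ij}\ge0$ for a link to $j$. In a network $G$, let $d(i,j)$ denote distance, $N(i)$ the set of neighbors of $i$, and $B_k(i)$ the set of nodes within distance $k$ of $i$, including $i$. Put $N(S)=\bigcup_{s\in S}N(s)$. A network is *efficient* if it maximizes
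$$U(G)=\sum_{i}\Big(\sum_{j\ne i}b(d(i,j))-\sum_{j\in N(i)}c_{ij}\Big)$$
over all networks on $V$.

Costs have *spread at most* $\varepsilon$ if $c_i\le c_{ij}\le c_i+\varepsilon$ for all $i\ne j$, where $c_i=\min_j c_{ij}$. Spread zero is the separable model. Let $\varepsilon_D(n)$ be the infimum of the spreads of cost matrices that admit a connected efficient network of diameter at least $D$. Propositions 1–7 below prove that
$$
\begin{gathered}
\varepsilon_3=\Theta(n^{-1/2}),\qquad b(2)-b(3)\le\varepsilon_4\le\varepsilon_5=O(1),\\
\varepsilon_6=\Theta(n^{1/3}),\qquad \varepsilon_D=\Theta(n)\ \text{ for each fixed }D\ge7.
\end{gathered}\tag{1}
$$
Each component of an efficient network is efficient on its own nodes. The diameter bounds therefore also apply to components, with $n$ the size of the component.

Write
$$\beta=b(2),\quad \gamma=b(2)-b(3),\quad \kappa=b(3)-b(4),\quad \mu=\tfrac12\big(b(1)-b(2)\big).$$
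The *price* of the link $ij$ is $p_{ij}=\frac12(c_{ij}+c_{ji})-2\mu$. With $a_i=c_i/2-\mu\ge-\mu$, we have
$$a_i+a_j\le p_{ij}\le a_i+a_j+\varepsilon.$$
Set $f(1)=f(2)=0$ and $f(k)=\beta-b(k)$ for $3\le k\le\infty$. Then $U(G)=n(n-1)\beta-2L(G)$, where
$$L(G)=\sum_{ij\in G}p_{ij}+\Phi(G),\qquad \Phi(G)=\sum_{\{i,j\}}f(d(i,j)).$$
Efficient networks are the minimizers of $L$.

Two nodes are *far* if their distance is at least three, and $\operatorname{far}(i)$ is the number of nodes far from $i$. Each far pair contributes between $\gamma$ and $\beta$ to $\Phi$. In an efficient network, the price of an absent link is at least the reduction in $\Phi$ that it would bring. In particular, it is nonnegative.

### 2.1 Efficient Structures under Nearly Separable Connection Costs

Lemmas 1–3 collect consequences of efficiency. Propositions 1–4 then give the lower bounds in (1).

Throughout this subsection, $G$ is connected and efficient, $r$ is a node minimizing $a_i$, and
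$$\alpha_i=a_i-a_r\ge0,\qquad E=1+\varepsilon.$$
Asymptotic statements concern an arbitrary sequence of instances with $n\to\infty$, and conclusions hold for large $n$. Implied constants depend only on $b$. Since the sequence is arbitrary, excluding $\varepsilon=o(n^\theta)$ gives a lower bound $\Omega(n^\theta)$. We write $t^+=\max(t,0)$.

**Lemma 1.** *Let $T$ be a breadth-first tree of $G$ rooted at $r$, with parent map $\pi$, and let $Z=V\setminus B_1(r)$. Then*
$$\Phi(G)+\sum_{z\in Z}\alpha_{\pi(z)}+\sum_{ij\in G\setminus T}p_{ij}^+\le\varepsilon|Z|,\tag{2}$$
$$\sum_{w:\ \alpha_w\ge4\mu}\alpha_w(\deg w-1)\le2\varepsilon n.\tag{3}$$
*Moreover, any two nodes $u,t$ satisfy*
$$(a_u-a_t)(\deg u-\deg t)\le\varepsilon(\deg u+\deg t).\tag{4}$$

**Proof.** For each $z\in Z$, replace $z\pi(z)$ by $zr$. This raises the total price by at most $\varepsilon-\alpha_{\pi(z)}$. Also delete the non-tree links of $G$ that have positive price. Now $r$ is linked to every node, so $\Phi=0$, and efficiency gives (2).

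Suppose $\alpha_w\ge4\mu$. Each link from $w$ to a child contributes $\alpha_w$ to (2). Each non-tree link $ww'$ contributes at least $\alpha_w+\alpha_{w'}-2\mu\ge(\alpha_w+\alpha_{w'})/2$. Summing gives (3).

Exchanging the positions of $u$ and $t$ preserves $\Phi$. It raises the total price by at most the right side of (4) minus the left side, which proves (4). ∎

In particular, there are at most $\varepsilon n/\gamma$ far pairs.

**Lemma 2.** *Suppose $\varepsilon=o(n)$ and $G$ has diameter at least three.*

*(a) We have $a_r\le3\varepsilon$, and hence $\alpha_i+\alpha_j-2\mu\le p_{ij}\le\alpha_i+\alpha_j+7\varepsilon$.*

*(b) For some constant $C$, at least $n/4$ nodes $t$ have the following properties: $t$ is not a leaf, $\operatorname{far}(t)\le CE$, and $\alpha_w\le CE$ for every non-leaf $w\in B_1(t)$.*

We call the nodes in (b) *typical*.

**Proof.** First, we show that there are at most $n/2$ leaves. Otherwise some leaf is far from only $O(\varepsilon)$ nodes. Leaves with different neighbors are far, so its neighbor $h$ carries at least $n/3$ leaves. By (3), $\alpha_h=O(E)$. Take a breadth-first tree rooted at $h$, and for each $z\notin B_1(h)$ replace its parent link by $zh$. Each replacement costs at most $\alpha_h+\varepsilon=o(n)$. Each such $z$ was far from at least $n/3$ leaves, and now no pair is far. At least one such $z$ exists, so this contradicts efficiency.

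(a) Let $\tau$ be the number of non-tree links, and let $s=\sum_w(\deg w-2)^+$. The bound on leaves gives $s\le2\tau+n/2$. Counting ordered pairs within distance two gives
$$n^2-o(n^2)\le\sum_w(\deg w)^2\le4n+4s+s^2.$$
Hence $\tau\ge n/6$. By (2), $2a_r\tau\le\varepsilon n$, so $a_r\le3\varepsilon$.

(b) Take $C\ge4\mu$. At most $2n/(\gamma C)$ nodes have $\operatorname{far}(t)>CE$. A non-leaf $w$ has $|B_1(w)|\le3(\deg w-1)$, so by (3) at most $6n/C$ nodes violate the last condition. There are at least $n/2$ non-leaves, so a large $C$ suffices. ∎

The next lemma moves a node without harming those who rely on it as an intermediary.

**Lemma 3.** *Under the assumptions of Lemma 2, let $x$ be a node and $S$ a set of typical nodes with $x\notin S$ and $1\le|S|\le\deg x$. Put $\lambda=\varepsilon+2\mu$. Then*
$$\kappa\big(n-|B_3(x)|\big)+(\deg x-|S|)(\alpha_x-\lambda)^++\gamma|N(S)|\le\gamma|B_2(x)|+O(E|S|).\tag{5}$$

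**Proof.** If $\alpha_x>\lambda$, then $x\neq r$. In this case, delete every link $xw$, and add $rw$ unless $w=r$ or that link is present. Each such step saves at least $\alpha_x-\lambda$. If $\alpha_x\le\lambda$, skip this operation.

Next, add all missing links from $x$ to $S$. Each costs at most $(\alpha_x-\lambda)^++O(E)$. Altogether, the total price rises by at most
$$O(E|S|)-(\deg x-|S|)(\alpha_x-\lambda)^+.$$
No distance between two nodes other than $x$ has increased.

The pairs containing $x$ originally contributed at least $\gamma(n-|B_2(x)|)+\kappa(n-|B_3(x)|)$ to $\Phi$. They now contribute at most $\gamma(n-|N(S)|)+\beta\operatorname{far}(t)$, for any $t\in S$. Efficiency gives (5). ∎

**Proposition 1.** *If $\varepsilon=o(n^{-1/2})$, then $G$ has diameter at most two.*

**Proof.** Suppose not, and let $W\ne\emptyset$ be the set of nodes that belong to far pairs. We will link all of them to the cheap neighbors of a node of minimum degree. By (2), $\varepsilon>0$, $|Z|\ge\gamma/\varepsilon\to\infty$, and $\operatorname{far}(x)\le|Z|/4$ for every $x$.

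First, we show that every ball $B_1(x)$ contains a node $w$ with $\alpha_w\le9\varepsilon$. Suppose that this fails for $x$. There are at least $3|Z|/4$ ordered pairs $(w,z)$ with $w\in B_1(x)$ and $z\in N(w)\cap Z$. Call such a pair *regular* if $z\ne\pi(w)$.

The link of a regular pair contributes at least $8\varepsilon$ to (2). Indeed, either $w=\pi(z)$, or it is a non-tree link of price at least $\alpha_w+a_z+a_r\ge\alpha_w-\varepsilon$, where we use $p_{zr}\ge0$. Each link gives at most two pairs, so at most $|Z|/4$ pairs are regular. An irregular pair is determined by $w$ and has $w\in Z$. Unless $w\in\{x,\pi(x)\}$, the pair $(x,w)$ is then regular. Thus there are at most $|Z|/2+2$ pairs in all, a contradiction.

Next, let $x,y$ be far, and choose $w\in B_1(y)$ with $\alpha_w\le9\varepsilon$. The absent link $xw$ would reduce $\Phi$ by at least $\gamma$. With Lemma 2(a), this gives
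$$a_x+a_r\ge\gamma-10\varepsilon,\qquad \alpha_x\ge\gamma-16\varepsilon\qquad(x\in W).$$
All but one of the links at $x$ therefore contribute at least $\gamma-16\varepsilon$ each to (2). Hence $\varepsilon\deg x=O(\varepsilon+\varepsilon^2n)=o(1)$.

Fix $x\in W$. Let $t$ be a node of minimum degree $\delta$, taking $t=x$ if possible. Then $\varepsilon\delta=o(1)$, and (4) gives $a_t\ge a_x-o(1)$. Define
$$S=\{s\in N(t):\alpha_s\le10\varepsilon\},\qquad P=N(t)\setminus S,\qquad R=W\cup P\cup\{t\}.$$
By the first step, some $s_0\in S$ has $\alpha_{s_0}\le9\varepsilon$. Every $w\in R$ has $\alpha_w>10\varepsilon$, so $R\cap S=\emptyset$. For $w\in R$ put $\sigma_w=(a_w+a_r-16\varepsilon)^+$, and note that $\sigma_t\ge\gamma-o(1)$. We change $G$ in three steps, using $a_r\le3\varepsilon$ in the estimates.

1. Consider in turn the links $wz$ with $w\in R$ and $z\notin R$. If $z$ is neither equal nor currently linked to $s_0$, replace $wz$ by $s_0z$. This saves at least $\alpha_w-10\varepsilon\ge\sigma_w$.
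2. Delete every remaining link that has an end $w\in R$ with $\sigma_w>0$. This saves at least $\sigma_w$, and at least $\sigma_w+\sigma_z$ if both ends $w,z$ are of this kind.
3. Add all missing links $ws$ with $w\in R$ and $s\in S$. Each costs at most $\sigma_w+27\varepsilon$.

The new network has diameter at most two. Two nodes of $R$ share the neighbor $s_0$. Two nodes outside $R$ were joined by a path of length at most two. Either it survives, or it passed through $R$ and both ends are now within distance one of $s_0$. Finally, a node $z\notin R$ was within distance two of $t$. So it lies in $S$, has a neighbor in $S$, or had a neighbor in $P$ and is now linked to $s_0$. In each case it is within distance two of all of $R$.

Thus $\Phi$ falls by at least $\gamma|W|/2$. With degrees taken in $G$, the total price rises by at most
$$\sum_{w\in R}\big(\sigma_w(|S|-\deg w)+27\varepsilon|S|\big)\le-\sigma_t|P|+27\varepsilon\delta\,(2|W|+|P|).$$
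Since $\varepsilon\delta=o(1)$, the value of $L$ has decreased, a contradiction. ∎

**Proposition 2.** *For every $n$, if $\varepsilon\le\gamma$, then $G$ has diameter at most three.*

**Proof.** Suppose $d(x,y)=4$, and let $M$ be the set of nodes at distance two from both. For $z\in M$, choose neighbors $u_z\in N(x)$ and $v_z\in N(y)$ of $z$. The absent link $u_zv_z$ would reduce $\Phi$ by at least $2\gamma$, so $a_{u_z}+a_{v_z}\ge2\gamma-\varepsilon\ge\varepsilon$.

Fix a shortest path from $r$ to $N(x)\cup N(y)$. It contains at most one node of $M$. Let $z_0$ be that node, or any node of $M$ if there is none. Put $M'=M\setminus\{z_0\}$ and $I=V\setminus M'$. Then $I$ contains $r$ and a neighbor of $r$.

Assign to each $z\in M'$ the links $zu_z$ and $zv_z$. Let $G'$ be $G$ without these links. In $G'$, one component contains $r$, $N(x)$ and $N(y)$, so every other component meets $M'$. We can therefore assign to each $z\in I\setminus\{r\}$ the first link of a shortest path in $G'$ from $z$ to $M'\cup\{r\}$. All assigned links are distinct.

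For each $z\notin B_1(r)$, delete its assigned links from $G$ and add $zr$. Then $r$ is linked to everyone. The price rises by at most $\varepsilon-a_{u_z}-a_{v_z}\le0$ for $z\in M'$, and by at most $\varepsilon$ for $z\in I$. The total rise is at most $\gamma(|I|-2)$.

Each node of $I\setminus\{x,y,z_0\}$ was far from $x$ or $y$. Hence $\Phi$ falls by at least $\gamma(|I|-3)+f(4)>\gamma(|I|-2)$, a contradiction. ∎

**Proposition 3.** *If $\varepsilon=o(n^{1/3})$, then $G$ has diameter at most five.*

**Proof.** Suppose $d(x,y)=6$. For $u\in N(x)$ and $v\in N(y)$ we have $d(u,v)\ge4$, so the link $uv$ would remove at least $\deg u+\deg v$ far pairs. Therefore $\gamma(\deg u+\deg v)\le\alpha_u+\alpha_v+7\varepsilon$ for all such $u,v$. After exchanging $x$ and $y$ if necessary,
$$\gamma\deg u\le\alpha_u+4\varepsilon\qquad\text{for all }u\in N(x).\tag{6}$$
Let $k=\deg x$.

*Case 1: $k=1$.* Let $u$ be the neighbor of $x$, and let $t$ be typical. If $\deg t\ge n^{1/3}$, put $h=t$. Otherwise, since $|B_2(t)|\ge n-CE$, some $h\in N(t)$ has degree at least $n^{2/3}/2$. In that case, link $h$ to all other non-leaf neighbors of $t$, at a price of at most $O(En^{1/3})$.

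In both cases we have spent $o(\deg h)$, where degrees refer to $G$. Also $\alpha_h\le CE$, and $h$ is now far from at most $CE$ nodes. Replace $xu$ by $xh$. Since $x$ is a leaf, this affects only distances from $x$. It raises $L$ by at most
$$\alpha_h-\alpha_u+\gamma(\deg u-\deg h)+O(E)\le-\gamma\deg h+O(E),$$
by (6). As $E=o(\deg h)$, the total change is negative, a contradiction.

*Case 2: $k\ge2$.* We will find at most $k$ typical nodes whose neighborhoods cover almost as many nodes as $B_2(x)$, and then apply Lemma 3. Put
$$X=|B_2(x)|,\quad Y=|B_2(y)|,\quad F=V\setminus B_2(x),\quad \rho(w)=|N(w)\cap F|.$$
The sets $B_2(x)$ and $B_3(y)$ are disjoint, so (5) at $y$ with $|S|=1$ gives
$$\kappa X\le\gamma Y+O(E).\tag{7}$$
Since $Y\le|F|=n-X$, it follows that $|F|=\Omega(n)$. Every node $w$ satisfies
$$\gamma\rho(w)\le\alpha_x+\alpha_w+7\varepsilon.\tag{8}$$
This is trivial if $w\in B_1(x)$, and otherwise follows by considering the absent link $xw$.

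Counting ordered pairs of $F$ within distance two gives $\sum_w\rho(w)^2=\Omega(n^2)$. If $\alpha_w\le\alpha_x+7\varepsilon+4\mu$, then $\rho(w)=O(\alpha_x+E)$. Otherwise (8) gives $\gamma\rho(w)\le2\alpha_w$, so $\rho(w)^2\le1+4\alpha_w(\deg w-1)/\gamma$. By (3), terms of the second kind sum to $O(En)$. Hence $\alpha_x=\Omega(\sqrt n)$.

Now (5) at $x$ with $|S|=1$ gives $k\alpha_x=O(X)$. At an arbitrary node $w$ it gives $(\deg w-1)(\alpha_w-\lambda)^+=O(n)$, and so
$$\min(\alpha_w,\deg w)=O(\sqrt n).\tag{9}$$
Let $\Delta$ be the largest degree of a neighbor of $x$. By (6) and (9), $\Delta=O(\sqrt n)$. Also $X\le1+k\Delta$. Consequently
$$\alpha_x=\Theta(\sqrt n),\qquad X=\Theta(k\sqrt n),\qquad Y=\Omega(k\sqrt n),$$
the last by (7). From (8) and (9), we get $\rho(w)=O(\sqrt n)$ for every $w$.

All pairs in $N(x)\times B_2(y)$ are far, so $kY=O(En)$. It follows that $k=o(\sqrt n)$ and $X=o(n)$. The set $T_0$ of typical nodes in $F$ thus has at least $n/5$ members.

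Each $t\in T_0$ has degree at least $\Delta-O(E)$. To see this, suppose $\deg t<\Delta$ and apply (4) with a neighbor $u$ of $x$ of degree $\Delta$. By (6),
$$(\gamma\Delta-O(E))(\Delta-\deg t)\le2\varepsilon\Delta,$$
so $\gamma\Delta(\Delta-\deg t)=O(E\Delta)$.

Starting from the empty set, enlarge $S\subset T_0$ for as long as $|S|<k$ and $|N(S)|<X$. At each such stage,
$$\sum_{t\in T_0}|N(t)\cap N(S)|\le\sum_{w\in N(S)}\rho(w)=O(kn).$$
So we can add a node $t\in T_0\setminus S$ with only $O(k)$ neighbors in $N(S)$. This enlarges $N(S)$ by at least $\Delta-O(E+k)$. When the process stops, $|N(S)|\ge X-o(k\sqrt n)$. Then (5) gives
$$\kappa Y\le\kappa\big(n-|B_3(x)|\big)=o(k\sqrt n),$$
which contradicts $Y=\Omega(k\sqrt n)$. ∎

**Proposition 4.** *If $\varepsilon=o(n)$, then $G$ has diameter at most six.*

**Proof.** Suppose $d(x,y)=7$. All pairs in $B_2(x)\times B_2(y)$ are far, and there are $o(n^2)$ far pairs. So we may assume $|B_2(y)|=o(n)$. By (5) with $|S|=1$, we have $|B_3(y)|=n-o(n)$. The ball $B_3(x)$ is disjoint from $B_3(y)$, so it has $o(n)$ nodes. This violates (5) at $x$. ∎

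### 2.2 Efficient Networks at the Thresholds

We now prove the upper bounds in (1). Each example specifies a network $G$, numbers $a_i\ge0$ and a number $\varepsilon$. The costs are
$$c_{ij}=\begin{cases}2\mu+2a_i,& ij\in G,\\ 2\mu+2a_i+\varepsilon,& ij\notin G.\end{cases}$$
They are positive and have spread at most $\varepsilon$. Call a link *new* if it is not in $G$. A network $H$ with $m$ new links, connected or not, has
$$L(H)=\sum_i a_i\deg_H i+\varepsilon m+\Phi(H).\tag{10}$$

Any efficient $G$ below can be made the unique efficient network: lower the costs of its links by an arbitrarily small $\eta$, and raise all other costs by $\eta$. Thus (1) does not depend on ties.

#### 2.2.1 Diameter three

**Proposition 5.** *For all large $n$, some costs of spread $O(n^{-1/2})$ admit a connected efficient network of diameter three.*

**Proof.** By Bertrand's postulate, there is a prime $q=\Theta(\sqrt n)$ with $2q^2+q+2\le n$. The nodes are the points and lines of the affine plane $\mathbb F_q^2$, two nodes $x,y$, and enough spare nodes to make $n$.

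Link each point to the lines through it, and let the lines and spare nodes form a clique. Link $x$ to the $q$ horizontal lines and $y$ to the $q$ vertical lines. The only far pair is $\{x,y\}$, at distance three. Set $a_x=a_y=\gamma$, all other $a_i=0$, and $\varepsilon=18\gamma/q\le3\gamma$. Then $L(G)=(2q+1)\gamma$.

Let $H$ have $m$ new links. Suppose first that it retains all links of $x$ and $y$. Then either one of them has an additional link, or they remain far. In both cases $L(H)\ge L(G)$.

Suppose instead that $x$ retains $h<q$ horizontal lines and is linked to $g\le m$ other lines. At least $(q-h)(q-g)^+$ points lie on none of these lines. Each such point is an end of a new link or is far from $x$. Therefore
$$3m+\Phi(H)/\gamma\ge g+(q-h)(q-g)^+\ge\tfrac q2\max(1,\,q-h-g).$$
The last inequality is immediate if $g\le q/2$. If $g>q/2$, the term $g$ suffices when $q-h-g\le1$, and otherwise $q-h>q/2$, so the product suffices.

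The same argument applies to $y$. Put $J=\max(1,\ q-\deg_Hx,\ q-\deg_Hy)$. If either node has lost a link, then $\varepsilon m+\Phi(H)\ge\varepsilon qJ/6=3\gamma J$. Hence
$$L(H)\ge\gamma(2q-2J)+3\gamma J\ge L(G).\qquad∎$$

#### 2.2.2 Diameters five and six

Both examples are obtained by attaching two leaves to a suitable network. A leaf favors a neighbor of high degree, unless that neighbor is far from many nodes. Condition (iii) of the next lemma balances these two effects.

**Lemma 4.** *Let $G_0$ be a connected network on $n-2$ nodes with maximum degree $\Delta$. Let $u,v$ be two of its nodes, and put $d_0=\min(\deg u,\deg v)$. Suppose that $\Delta-d_0=o(n)$, that $1\le Q=o(n)$, and that:*

*(i) for every $m$, adding $m$ links to $G_0$ removes at most $Qm$ far pairs;*

*(ii) $\operatorname{far}(u),\operatorname{far}(v)\le Q$, and at most $Q$ pairs are at distance greater than three;*

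*(iii) $\gamma\deg w-\kappa\operatorname{far}(w)\le\gamma d_0+Q$ for every node $w$.*

*Form $G$ by attaching a leaf $x$ to $u$ and a leaf $y$ to $v$. For large $n$, the network $G$ is efficient for some costs of spread $O(Q)$.*

**Proof.** Let $V_0$ be the node set of $G_0$. Unmarked degrees and far counts refer to $G_0$. Set $a_x=a_y=A=\gamma(2\Delta+2-d_0)$ and all other $a_i=0$. Let $H$ have $m$ new links. We may assume $G_0\subset H$, because the links of $G_0$ have price zero.

Restrict $H$ to $V_0$. For each of $x$ and $y$, join one of its neighbors in $V_0$, if it has any, to all the others. The result is $G_0$ with at most $m$ added links. Any two nodes of $V_0$ within distance two in $H$ are within distance two in this network. By (i), at most $Qm$ far pairs of $G_0$ cease to be far in $H$. With (ii), the pairs inside $V_0$ contribute at least $\Phi(G_0)-\gamma Qm-\beta Q$ to $\Phi(H)$.

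Define
$$\Lambda_x(H)=A\deg_Hx+\sum_{z\in V_0}f(d_H(x,z)),\qquad \Lambda=A+\gamma(n-3-d_0).$$
By (ii), $\Lambda_x(G)\le\Lambda+\beta Q$. We bound $\Lambda_x(H)$ in four cases.

- If $x$ is isolated, then $\Lambda_x(H)=\beta(n-2)>\Lambda+\beta Q$, because $\Lambda=\gamma n+o(n)$ and $\beta>\gamma$.
- If its only neighbor is $w\in V_0$, then by (iii),
$$\Lambda_x(H)\ge A+\gamma(n-3-\deg w-m)+\kappa(\operatorname{far}(w)-Qm)\ge\Lambda-O(Q(m+1)).$$
- If its only neighbor is $y$, then at most $m$ nodes of $V_0$ are within distance two of $x$. So $\Lambda_x(H)\ge\Lambda-\gamma m$.
- If it has $k\ge2$ neighbors, then at most $k(\Delta+1)+m$ nodes of $V_0$ are within distance two of $x$. So
$$\Lambda_x(H)\ge k\gamma(\Delta+1-d_0)+\gamma(n-2-m)\ge\Lambda-\gamma m.$$

The same bounds hold for $y$, and the contribution of the pair $\{x,y\}$ changes by at most $\beta$. By (10),
$$L(H)-L(G)\ge\varepsilon m-C'Q(m+1)$$
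for a constant $C'$. With $\varepsilon=2C'Q$, this is nonnegative for $m\ge1$. If $m=0$, then $H$ differs from $G$ at most by isolating $x$, $y$ or both. By the first case, this does not lower $L$. ∎

**Proposition 6.** *For all large $n$, there is a connected efficient network (a) of diameter five, for some costs of spread $O(1)$, and (b) of diameter six, for some costs of spread $O(n^{1/3})$.*

**Proof.** (a) Take a complete bipartite graph on $n-2$ nodes whose sides differ in size by at most one, and delete one link $uv$. The only far pair is $\{u,v\}$, at distance three, and degrees differ by at most two. Lemma 4 applies with constant $Q$, and the resulting network has diameter five.

(b) We construct $G_0$ with $d(u,v)\ge4$ and $Q=O(n^{1/3})$. The construction makes every node of large degree far from many others, in a way that no single link can substantially repair.

Let $K=\lceil17\gamma/\kappa\rceil$, and choose a prime $q$ with $2q^3\le n\le16q^3$. For $i\in\{1,2,3\}$, read cyclically, and $s\in\mathbb F_q$, let $\mathcal C(i,s)$ be the class of parallel planes
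$$z_i+s\,z_{i+1}+s^2=j\qquad(j\in\mathbb F_q)$$
in $\mathbb F_q^3$. Call such a plane *missing* if $j\in\{0,\dots,K-1\}$, and call it a *hub* otherwise. The normals of the $3q$ classes are, up to scalars and without repetition, the nonzero vectors with a zero coordinate. We use two facts.

- *Each point lies on at most $6K$ missing planes.* For fixed $z,i,j$, the equation has at most two solutions $s$.
- *Any two points lie on at least two common planes of the family.* For each $i$, some nonzero vector with $i$th coordinate zero is orthogonal to their difference. These three vectors cannot all be proportional.

The nodes of $G_0$ are the $3q(q-K)$ hubs, two nodes $u,v$, and between $1$ and $16$ *point nodes* located at each point. We choose the multiplicities so that there are $n-2$ nodes. Link each point node to the hubs containing its point, and let the hubs of each class form a clique. Define
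$$\mathcal C_1=\mathcal C(1,0),\quad \mathcal C_2=\mathcal C(2,1),\quad \mathcal C_3=\mathcal C(2,0),\quad \mathcal C_4=\mathcal C(3,2),$$
$$\ell_u=\{z_2=0,\ z_3+2z_1+4=0\},\qquad \ell_v=\{z_1=0,\ z_2+z_3+1=0\}.$$
Link $u$ to the hubs of $\mathcal C_1,\mathcal C_2$ and to the point nodes on $\ell_u$. Link $v$ to the hubs of $\mathcal C_3,\mathcal C_4$ and to the point nodes on $\ell_v$.

The two lines are disjoint when $q>3$. The line $\ell_u$ lies on missing planes of $\mathcal C_3$ and $\mathcal C_4$, and $\ell_v$ lies on missing planes of $\mathcal C_1$ and $\mathcal C_2$. Thus $N(u)$ and $N(v)$ are disjoint and have no link between them, so $d(u,v)\ge4$.

Call a node *ordinary* if it is not a hub. Ordinary nodes have degree $O(q)$. Hubs have degree at most $17q^2=o(n)$. Any two hubs are within distance two, since they are in the same class or share a point.

Next, we show that every ordinary node is far from only $O(q)$ nodes. Consider a point node at $z$. A hub far from it belongs to a class whose plane through $z$ is missing, and there are at most $6Kq$ such hubs. A point node far from it lies on two missing planes through $z$, and there are at most $16\binom{6K}{2}q$ such nodes.

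A point node far from $u$ lies on missing planes of both $\mathcal C_1$ and $\mathcal C_2$, and there are at most $16K^2q$ of these. The line $\ell_u$ has direction $(1,0,-2)$, so it meets every plane of the family outside $\mathcal C_3,\mathcal C_4$. Hence at most $2q$ hubs are far from $u$. The same reasoning applies to $v$, because $\ell_v$ has direction $(0,1,-1)$ and meets every plane of the family outside $\mathcal C_1,\mathcal C_2$.

We now check the three conditions of Lemma 4 with $Q=O(q)$.

*Condition (i).* Add $m$ links, and consider the far pairs that are removed. Only $O(qm)$ of them have an ordinary member that is an end of an added link. Each remaining pair consists of a hub $w$ and an ordinary node $z$, joined by a path $w,t,z$ in which $wt$ is added and $tz\in G_0$. It suffices to show that only $O(q)$ nodes of $N(t)$ are far from $w$ in $G_0$. This is clear if $t$ is ordinary. Suppose $t$ is a hub. The point nodes far from $w$ lie on the $K$ missing planes of the class of $w$. Each of these planes differs from $t$, so it meets $t$ in at most $q$ points. The count is therefore at most $16Kq+2$.

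*Condition (ii).* Since $3q>12K$, any two points lie on hubs of a common class. So every point node is within distance three of every other point node and every hub. Hence $G_0$ is connected, and every pair at distance greater than three contains $u$ or $v$. There are $O(q)$ such pairs.

*Condition (iii).* For ordinary nodes this follows from their degrees. A hub $w$ is far from every point node on the missing planes of its class, except possibly the at most $32q$ point nodes linked to $u$ or $v$. Thus
$$\gamma\deg w-\kappa\operatorname{far}(w)\le17\gamma q^2-\kappa(Kq^2-32q)\le32\kappa q.$$

Lemma 4 gives an efficient network with spread $O(q)=O(n^{1/3})$ and $d(x,y)\ge6$. By Proposition 4, its diameter is exactly six. ∎

#### 2.2.3 Larger diameters

**Proposition 7.** *For each fixed $D\ge7$, we have $\varepsilon_D(n)=O(n)$. If $\sum_kb(k)<\infty$, then even the path on $n$ nodes is efficient for some costs of spread $O(n)$.*

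**Proof.** Set all $a_i=0$. Let $G$ be a clique with a pendant path of $D-1$ links. It has diameter $D$, and $L(G)=\Phi(G)\le\beta Dn$. With $\varepsilon=\beta Dn$, no network containing a new link is better. No subgraph of $G$ is better either.

Now let $G$ be the path, and let $H\supset G$ have $m$ new links. Suppose the distance from $i$ to $j$ has decreased. Let $s$ be the node at which a shortest path from $i$ to $j$ in $H$ first enters a new link. The contribution of this pair to $\Phi$ falls by at most $b(d_H(i,j))\le b(d_G(i,s)+1)$. There are at most $2m$ choices of $s$, at most two nodes $i$ at each distance from $s$, and at most $n$ choices of $j$. Hence $\Phi$ falls by at most $4mn\sum_kb(k)$, and $\varepsilon=4n\sum_kb(k)$ suffices. ∎

For geometrically decaying benefits, the largest possible diameter therefore rises from six to $n-1$ when the spread changes by a constant factor.

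#### 2.2.4 Core-periphery structure and clustering

Heydari et al. (2015) also derive a core-periphery structure and a lower bound on clustering. Neither extends to all costs of any given positive spread. If every $c_{ij}=2\mu$, all prices are zero and every network of diameter at most two is efficient. An arbitrarily small perturbation makes any chosen one uniquely efficient. A large balanced complete bipartite graph is one such choice. It is dense, has no triangles, and cannot be partitioned into a complete core and an unlinked periphery.

## 3 Conclusion

For nonnegative costs and fixed, positive, strictly decreasing benefits, we found the order of the departure from separability that a connected efficient network needs in order to reach each fixed diameter. Only four scales occur: $n^{-1/2}$, $1$, $n^{1/3}$ and $n$. The diameter bounds allow arbitrary cost differences between agents.

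We did not determine the leading constants. In particular, it remains open whether $\varepsilon_4(n)$ and $\varepsilon_5(n)$ converge, and whether their limits differ.
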